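\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\cD}{\mathcal D}
\newcommand{\bB}{\beta_{\mathrm B}}

\title{On the Limits of Moment Approximation\\ under Memoryless Catastrophe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A task is reset with a fixed probability $q$ at each step, and an attempt succeeds with probability $p\le(1-q)/2$. For every $k\ge2$ we determine, up to factors depending only on $q$, the largest Kolmogorov distance between two such completion times with the same first $k$ moments. It has order $p\ln(1/p)/k$ for $k\le k_*/2$, where $k_*\asymp\ln(1/p)$ is an explicit threshold. It then passes through a critical window and decays geometrically for $k\ge k_*$. For $k=o(\ln(1/p))$ we also find the leading constant, which for large $k$ is governed by Bernstein's constant. Thus, in the worst case over tasks, a fixed number of moments improves the exponential approximation of Wang and Lu by only a constant factor. Under Poisson resetting, for tasks with densities and $p\le1/8$, there is no threshold: the largest distance tends to exactly $p$ as $k\to\infty$.
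\end{abstract}

\section{Introduction}

\subsection{Motivation}

A task that loses all its progress at random times must finish within one uninterrupted attempt. When the probability $p$ of such an attempt is small, the completion time $T$ is nearly exponential. For memoryless catastrophe at a fixed rate, Wang and Lu~\cite{WL} prove two results about $T$:
\begin{itemize}
\item A \emph{moment staircase}: the first $k$ moments of $T$ depend on the task only through the derivatives of orders $0,\dots,k-1$ of its probability generating function (PGF) at one point.
\item A \emph{sharp exponential approximation}: the Kolmogorov distance from $T/E[T]$ to $\Exp(1)$ has order $p+|\alpha|$ for small $p$. Here $\alpha=O(p\ln(1/p))$ is read off from the second step of the staircase.
\end{itemize}
The exponential approximation uses the first step, and the second step measures its error. One might expect each further step to remove another order of error, as in an Edgeworth expansion.

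\begin{quote}
\emph{How accurately do the first $k$ steps of the staircase determine the law of $T$?}
\end{quote}

We answer this question in the worst case over tasks. The expectation turns out to be false. Removing the logarithm from $p\ln(1/p)$ takes a number of moments proportional to $\ln(1/p)$, whatever is done with them.

\subsection{Setup and the Moment Diameter}

Fix $q\in(0,1)$. The base completion time $T_0$ takes values in $\{1,2,\dots\}$ and has PGF $g$. Each step is a catastrophe with probability $q$, independently, and an attempt succeeds if its first $T_0$ steps are free of catastrophe. Put
\[
 s=1-q,\qquad r=\ln(1/s),\qquad p=g(s),\qquad L=\ln(1/p)/r,
\]
so that $s^L=p$. The completion time satisfies
\begin{equation}\label{eq:pgf}
 E[w^T]=G_T(w)=\frac{(1-sw)\,g(sw)}{1-w+qw\,g(sw)},\qquad E[T]=\frac{1-p}{qp};
\end{equation}
see~\cite{BP,FP} and~\cite[Theorem~2.2]{WL}. We write $\dK$ for the Kolmogorov distance. The positive constants $c,C$, and those implied by $O$ and $\asymp$, depend at most on $q$.

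\begin{definition}[Moment diameter]
Let $\cD_k(p)$ be the supremum of $\dK(T,\tilde T)$ over all pairs of base laws with success probability $p$ such that $E[T^j]=E[\tilde T^j]$ for $1\le j\le k$.
\end{definition}

By Lemma~\ref{lem:identity}, the moment condition says exactly that $g^{(j)}(s)=\tilde g^{(j)}(s)$ for $0\le j<k$.

Consider any rule that receives $q$ and the first $k$ moments of $T$ and returns a distribution function. Its worst-case error at success probability $p$ is at least $\cD_k(p)/2$, by the triangle inequality. The midpoint of the upper and lower envelopes of all compatible distribution functions attains this value. So \emph{$\cD_k(p)/2$ is the minimax error of approximation from $k$ moments}.

For a compact set $I\subset\mathbb R$ and $k\ge2$, define
\[
 e_k(t;I)=\min_{\deg P<k}\ \max_{x\in I}\,\bigl|(x-t)_+-P(x)\bigr|,
 \qquad
 \gamma_k=2\max_{t}e_k(t;[0,1]).
\]
By scaling, $\max_te_k(t;I)=|I|\gamma_k/2$ for every interval $I$.

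\subsection{Main Results}

\noindent\textbf{I.\ The sharp constant.}

\begin{theorem}[Moment diameter up to $O(p)$]\label{thm:A}
Fix $q$. Uniformly in $k\ge2$ and $0<p\le s/2$,
\[
 \cD_k(p)=\gamma_k\,qpL+O(p).
\]
Here $\gamma_2=1/4$, every $\gamma_k$ is positive, and $k\gamma_k\to\bB/2$, where $\bB=0.28016\ldots$ is Bernstein's constant.
\end{theorem}

The worst-case error of the exponential approximation is $qpL+O(p)$ (Proposition~\ref{prop:exp}). For fixed $k$ and $p\to0$, the best use of $k$ moments therefore gains a factor of exactly $2/\gamma_k$. This factor is $8$ for the mean and variance, and is asymptotic to $4k/\bB$ for large $k$. No other fixed number of continuous statistics removes the logarithm either (Proposition~\ref{prop:any}).

\medskip
\noindent\textbf{II.\ The order for every $k$.}
Let
\[
 \rho=\frac{2s}{1+s^2}\in(0,1),
\]
and let $k_*>0$ be the solution of $\rho^{k_*}=p\sqrt{k_*}$. Thus $k_*\sim\ln(1/p)/\ln(1/\rho)$ as $p\to0$.

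\begin{theorem}[Two-sided bound]\label{thm:B}
Fix $q$. Uniformly in $k\ge2$ and $0<p\le s/2$, with $\Delta=k_*-k$,
\[
 \cD_k(p)\asymp
 \begin{cases}
  \dfrac{p\ln(1/p)}{k}, & k\le k_*/2,\\[3mm]
  \dfrac{p}{\sqrt k}\Bigl(1+\dfrac{\Delta}{\ln(ek/\Delta)}\Bigr)^{1/2}, & k_*/2\le k\le k_*,\\[3mm]
  \dfrac{\rho^k}{k}, & k\ge k_*.
 \end{cases}
\]
The fraction containing $\Delta$ is read as $0$ when $\Delta=0$.
\end{theorem}

In particular, if $p\to0$ and $k=k(p)$, then worst-case error $o(p)$ is achievable if and only if $\liminf k/k_*\ge1$. Past the threshold, the order of the error no longer depends on $p$.

\medskip
\noindent\textbf{III.\ No threshold in continuous time.}
Define $\cD^{\rm c}_k(p)$ in the same way for Poisson resetting, using base laws that have densities. A change of time unit shows that it does not depend on the reset rate.

\begin{theorem}[Continuous time]\label{thm:C}
For $k\ge2$ and $0<p\le1/8$, with absolute constants,
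\[
 \cD^{\rm c}_k(p)=\gamma_k\,p\ln(1/p)+O(p)
 \qquad\text{and}\qquad
 p\le\cD^{\rm c}_k(p)\le p+Ck^{-1/2}.
\]
\end{theorem}

Wang and Lu observe that continuous time removes a lattice error of order $p$. For approximation from moments the comparison is reversed: only the discrete model permits worst-case error $o(p)$.

\subsection{Architecture of the Paper}

\S\ref{sec:pairs} reduces the problem to a linear extremal problem for one signed sequence. \S\ref{sec:constant} proves Theorem~\ref{thm:A} by polynomial approximation. \S\ref{sec:threshold} proves Theorem~\ref{thm:B} using powers of a Blaschke factor, and \S\ref{sec:ct} proves Theorem~\ref{thm:C}. Earlier work is discussed in \S\ref{sec:related}, and open questions in \S\ref{sec:further}.

\section{Completion Times with Equal Moments}\label{sec:pairs}

\subsection{The Difference Identity}

We identify a sequence $(\psi_x)_{x\ge0}$ with its generating function $\psi(w)$. We write $\|\psi\|_1$ and $\|\psi\|_\infty$ for the norms of the \emph{sequence}, and put
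\[
 \|\psi\|_*=\sum_x|\psi_x|s^{-x}.
\]
A sequence with $\|\psi\|_*<\infty$ has \emph{order $k$} if $\sum_x\psi_xP(x)=0$ for every polynomial $P$ of degree less than $k$. Equivalently, $\psi(w)$ has a zero of multiplicity at least $k$ at $w=1$.

The \emph{difference sequence} of two base laws with success probability $p$ is $\psi(w)=g(sw)-\tilde g(sw)$. It satisfies
\begin{equation}\label{eq:norms}
 \|\psi\|_1\le2p,\qquad\|\psi\|_*\le2.
\end{equation}

\begin{lemma}[Difference identity]\label{lem:identity}
Take two base laws with success probability $p$, and let $H_t=P(T\le t)-P(\tilde T\le t)$. There are PGFs $V,\tilde V$, with all coefficients at most $p$, such that
\begin{equation}\label{eq:H}
 H=\Phi\,(1-V)(1-\tilde V),\qquad\Phi(w)=\frac{(1-sw)\,\psi(w)}{(1-w)^2}.
\end{equation}
The first $k$ moments of $T$ and $\tilde T$ agree if and only if $\psi$ has order $k$.
\end{lemma}

\begin{proof}
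Let $D,\tilde D$ be the denominators in~\eqref{eq:pgf}. Subtracting the two PGFs gives
\begin{equation}\label{eq:H2}
 H=\frac{G_T-G_{\tilde T}}{1-w}=\frac{(1-sw)\,\psi}{D\tilde D}.
\end{equation}
Since $D(1)=\tilde D(1)=qp\ne0$, the difference $G_T-G_{\tilde T}$ vanishes to order $k+1$ at $1$ exactly when $\psi$ has order $k$.

Set $V=\frac{qw}{1-sw}\,G_T$, a product of two PGFs. Then $V=qw\,g(sw)/D$ and $1-V=(1-w)/D$, which gives~\eqref{eq:H}. Also
\[
 V=qw\,g(sw)\cdot\frac{1-V}{1-w}.
\]
The first factor has $\ell^1$ norm $qp$, and the coefficients of the second are tail probabilities. Hence $\|V\|_\infty\le p$. The same applies to $\tilde V$.
\end{proof}

For a sequence $\psi$ of order $2$ and an integer $t\ge0$, put
\[
 J_t=\sum_x\psi_x(x-t)_+=\sum_{x\le t}\psi_x(t-x).
\]
The coefficient of $w^j$ in $(1-sw)/(1-w)^2$ is $1+qj$, so
\begin{equation}\label{eq:Phi}
 \Phi_t=\sum_{x\le t}\psi_x+qJ_t.
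\end{equation}

\begin{corollary}[Linearization]\label{cor:linear}
If $p\le s/2$ and the difference sequence has order $2$, then
\begin{gather}
 \tfrac q9\,\|\psi\|_\infty\le\dK(T,\tilde T)\le4\|\Phi\|_\infty,\label{eq:lin1}\\
 \dK(T,\tilde T)=\|\Phi\|_\infty+O(p^2L^2)=q\|J\|_\infty+O(p).\label{eq:lin2}
\end{gather}
\end{corollary}

\begin{proof}
We have $\dK(T,\tilde T)=\|H\|_\infty$, so~\eqref{eq:H} gives the upper bound in~\eqref{eq:lin1}. For the lower bound, solve~\eqref{eq:H2} for $\psi$ and use $\|D\|_1,\|\tilde D\|_1\le3$ and $\|(1-sw)^{-1}\|_1=1/q$.

Next, \eqref{eq:H} gives $\|H-\Phi\|_\infty\le3p\|\Phi\|_1$. Since $\sum_x\psi_x=0$, we have $|\Phi_t|\le\sum_{x>t}|\psi_x|(1+x-t)$. By~\eqref{eq:norms} and $L\ge1$,
\[
 \|\Phi\|_1\le2\sum_x|\psi_x|x^2\le4pL^2+4\max_{x\ge L}x^2s^x\le CpL^2.
\]
The last equality in~\eqref{eq:lin2} follows from~\eqref{eq:Phi} and $pL^2\le C$.
\end{proof}

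\subsection{Realizing a Difference Sequence}

The constraints~\eqref{eq:norms} are nearly sufficient. All our lower bounds use this fact.

\begin{lemma}[Realization]\label{lem:real}
Let $p\le s/2$ and $k\ge2$. Let $\chi$ be a real sequence on $\{1,2,\dots\}$ of order $k$, with $\|\chi\|_1<2p$ and $\|\chi\|_*\le1/2$. For every $n$ there are two base laws with success probability $p$ whose difference sequence has order $k$ and agrees with $\chi$ on $\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
Choose an integer $M\ge n$ with $(1+s^M)\|\chi\|_1<2p$. Set $\psi(w)=(1-(sw)^M)\chi(w)$ and $h_x=s^{-x}\psi_x$. Then $\sum h_x=0$ and $\|h\|_1\le1$, so the positive and negative parts $h^\pm$ have a common mass $a\le1/2$. Since $\sum\psi_x=0$, they also have a common value $p'=\sum s^xh_x^\pm<p$.

The number $(p-p')/(1-a)$ lies in $(0,s]$. It is therefore the value at $s$ of the PGF of a unique geometric law $\nu$ on $\{1,2,\dots\}$. The base laws $h^++(1-a)\nu$ and $h^-+(1-a)\nu$ have success probability $p$ and difference sequence $\psi$.
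\end{proof}

Note that $J_t$ and $\Phi_t$ depend only on $\psi_1,\dots,\psi_t$. For $t\le n$ they can be computed from $\chi$.

\section{The Sharp Constant}\label{sec:constant}

We use the classical inequalities of Markov, Bernstein and Chebyshev for polynomials, and Bernstein's inequality for entire functions of exponential type; see~\cite{Timan}. The Chebyshev polynomial of degree $n$ is denoted $\mathsf T_n$.

\subsection{Approximation on an Interval and on a Lattice}

Bernstein~\cite{Bernstein} proved that, for each fixed $a\in(-1,1)$,
\begin{equation}\label{eq:bernstein}
 \lim_{n\to\infty}n\min_{\deg P\le n}\ \max_{|x|\le1}\bigl||x-a|-P(x)\bigr|=\bB\sqrt{1-a^2}.
\end{equation}
The numerical value of $\bB$ is from~\cite{VC}.

\begin{lemma}[The constants $\gamma_k$]\label{lem:gamma}
We have $\gamma_2=1/4$ and $k\gamma_k\to\bB/2$. Moreover $c/k\le\gamma_k\le C/k$ with absolute constants.
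\end{lemma}

\begin{proof}
On $[0,1]$ the convex function $(x-t)_+$ has maximal distance $t(1-t)$ from its chord. Its best affine approximation has half this error, so $\gamma_2=1/4$.

Since $x_+=(x+|x|)/2$, rescaling~\eqref{eq:bernstein} gives $ke_k(0;[-u,v])\to\bB\sqrt{uv}/2$ for $u,v>0$. Also $\gamma_k=2\max_{0\le t\le1}e_k(0;[-t,1-t])$. Taking $t=1/2$ shows that $\liminf k\gamma_k\ge\bB/2$. For fixed $n$, each $[-t,1-t]$ lies in one of the $n$ intervals $[-j/n,(n+1-j)/n]$, $1\le j\le n$. Hence $\limsup k\gamma_k\le\bB(n+1)/(2n)$, and we let $n\to\infty$. The last assertion follows because each $\gamma_k$ is positive.
\end{proof}

The next lemma shows that restricting to the integers costs only an additive constant, whatever the degree.

\begin{lemma}[Lattice approximation]\label{lem:lattice}
For all integers $N\ge1$ and $k\ge2$, some integer $t\ge0$ satisfies
\[
 e_k(t;\{1,\dots,N\})\ge N\gamma_k/2-C,
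\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gamma} we may assume $N\ge200k$. Put $I_1=[45k,N-45k]$ and $I_2=[46k,N-46k]$.

\emph{Step 1: if $\deg R<k$ and $|R|\le1$ on $\{1,\dots,N\}$, then $|R|\le2$ on $I_1$.}
Fix $y\in I_1$. Suppose $|x-y|=uk$ with $u\ge1$. Lagrange interpolation at $k$ consecutive integers in $[y,y+k]$ gives
\[
 |R(x)|\le\sum_{j=0}^{k-1}\frac{(2uk)^{k-1}}{j!\,(k-1-j)!}=\frac{(4uk)^{k-1}}{(k-1)!}\le(4eu)^k.
\]
Let $Z(x)=R(x)\sinc^{2k}\bigl((x-y)/(2k)\bigr)$, where $\sinc z=(\sin z)/z$. For $u\ge44$ we get $|Z(x)|\le(16e/u)^k\le1$. Every integer within $44k$ of $y$ belongs to $\{1,\dots,N\}$. Thus $Z$ is bounded on $\mathbb R$, and $|Z|\le1$ on $\mathbb Z$.

Since $Z$ has exponential type at most $1$, Bernstein's inequality gives $\sup|Z'|\le\sup|Z|$ on $\mathbb R$. Hence $\sup|Z|\le1+\frac12\sup|Z|$, and $|R(y)|=|Z(y)|\le2$.

\emph{Step 2: the best lattice approximation has bounded second derivative on $I_2$.}
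The function $e_k(\cdot\,;I_2)$ is $1$-Lipschitz, so some integer $t\in I_2$ has $e_k(t;I_2)\ge|I_2|\gamma_k/2-1$. Let $P$ attain $\varepsilon=e_k(t;\{1,\dots,N\})$. For $n\ge2$, let $P_n$ attain $e_n(t;[0,N])\le CN/n$. Then $P-P_k=O(N/k)$ on the lattice, and therefore on $I_1$ by Step~1.

Apply Bernstein's inequality twice, passing through the interval halfway between $I_1$ and $I_2$. For $\deg R\le n$ this gives
\[
 \max_{I_2}|R''|\le\frac{Cn^2}{kN}\max_{I_1}|R|.
\]
Let $2^\ell\le k<2^{\ell+1}$, and write
\[
 P=P_2+\sum_{j=1}^{\ell-1}(P_{2^{j+1}}-P_{2^j})+(P-P_{2^\ell}).
\]
For $1\le j\le\ell$, the $j$-th bracket has degree less than $2^{j+1}$ and size $O(N2^{-j})$ on $I_1$. As $P_2''=0$, we obtain $|P''|\le C\sum_{j\le\ell}2^j/k\le C$ on $I_2$.

\emph{Step 3: comparison.}
The function $(x-t)_+$ is affine between consecutive integers. By Step~2, $|(x-t)_+-P(x)|\le\varepsilon+C$ on all of $I_2$. Hence $\varepsilon\ge(N-92k)\gamma_k/2-C\ge N\gamma_k/2-C$.
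\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}

The assertions about $\gamma_k$ are Lemma~\ref{lem:gamma}. By~\eqref{eq:lin2}, it remains to show that the supremum of $\|J\|_\infty$ over difference sequences of order $k$ is $\gamma_kpL+O(p)$.

\begin{proof}[Proof of the upper bound]
Put $M=L+2k/r$ and fix $t\ge0$. Let $P$ attain $\varepsilon=e_k(t;[0,M])\le M\gamma_k/2$, and set $R(x)=(x-t)_+-P(x)$. On $[0,M]$ we have $|P|\le2M$, so $|P'|\le4k^2$ by Markov's inequality. For $y\ge0$, Chebyshev's inequality and $k/M\le r/2$ give
\[
 |P'(M+y)|\le4k^2\,\mathsf T_k(1+2y/M)\le4k^2e^{2k\sqrt{y/M}}\le4k^2e^{k+ry/2}.
\]
Consequently
\[
 |R(M+y)|\le\varepsilon+5k^2y\,e^{k+ry/2}\le\varepsilon+Ck^2e^ke^{ry}.
\]
At $x=M+y$ we have $e^{ry}=pe^{-2k}s^{-x}$. Therefore $|R(x)|\le\varepsilon+Cps^{-x}$ for all $x\ge0$. If $\psi$ has order $k$, then~\eqref{eq:norms} gives
\[
 |J_t|=\Bigl|\sum_x\psi_xR(x)\Bigr|\le2p\varepsilon+Cp\le\gamma_kpM+Cp=\gamma_kpL+O(p).\qedhere
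\]
\end{proof}

\begin{proof}[Proof of the lower bound]
Put
\begin{equation}\label{eq:N}
 N=\lfloor L-(\ln4)/r\rfloor,\qquad\text{so that}\qquad s^{-N}\le1/(4p).
\end{equation}
If $N\le1$, then $L=O(1)$ and there is nothing to prove. Otherwise take $t$ from Lemma~\ref{lem:lattice}. By the Hahn--Banach theorem, there is a sequence $\sigma$ on $\{1,\dots,N\}$ of order $k$ with
\[
 \|\sigma\|_1\le1,\qquad\sum_x\sigma_x(x-t)_+=e_k(t;\{1,\dots,N\}).
\]
The sequence $\chi=2p(1-1/N)\sigma$ satisfies the hypotheses of Lemma~\ref{lem:real}. Taking $n\ge t$ there gives a pair of base laws with
\[
 J_t\ge2p(1-1/N)(N\gamma_k/2-C)\ge\gamma_kpL-Cp.\qedhere
\]
\end{proof}

\subsection{Comparison with Other Approximations}

\begin{proposition}[The exponential benchmark]\label{prop:exp}
For $p\le s/2$, the supremum of $\dK(T/E[T],\Exp(1))$ over base laws with success probability $p$ is $qpL+O(p)$.
\end{proposition}

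\begin{proof}
Let $\mu=E[T]$, and let $B$ be the length of the successful attempt, with PGF $g(sw)/p$. Compare with the geometric base law of the same success probability. For that law $E[\tilde B]\le1/q$. Moreover $\tilde T$ is geometric with mean $\mu$, so $\dK(\tilde T/\mu,\Exp(1))\le1/\mu\le2p$. Rewrite~\eqref{eq:H} as
\[
 H=\Bigl(\psi+\frac{qw\,\psi}{1-w}\Bigr)\cdot\Bigl((1-V)\,\frac{1-\tilde V}{1-w}\Bigr).
\]
The coefficients of $\psi/(1-w)$ are $p\,(P(\tilde B>t)-P(B>t))$, so the first factor has $\ell^1$ norm at most $qpE[B]+3p$. The second is a difference of two sequences with values in $[0,1]$. Hence
\begin{equation}\label{eq:exp}
 \dK(T/\mu,\Exp(1))\le qpE[B]+5p.
\end{equation}
Since $E[s^{-B}]=1/p$, Jensen's inequality gives $E[B]\le L$.

Conversely, some base law on $\{\lfloor L\rfloor,\lfloor L\rfloor+1\}$ has success probability $p$. For it $T\ge\lfloor L\rfloor$, so the distance is at least $1-e^{-\lfloor L\rfloor/\mu}=qpL+O(p)$.
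\end{proof}

\begin{remark}[Coupon collector]
The parameter of~\cite{WL} is $\alpha=(sp-qpE[B])/(1-p)$. So~\eqref{eq:exp} is at most $|\alpha|+6p$, uniformly in $q$. For the coupon collector with a fixed number of reset coupons, $p=o(|\alpha|)$. The leading constant that~\cite[Theorem~6.4]{WL} places in $[1,2]$ is therefore $1$.
\end{remark}

\begin{proposition}[Arbitrary continuous statistics]\label{prop:any}
There is $c=c(q)>0$ such that the following holds for $p\le s/2$ and $1\le k\le cL$. Let $\Sigma$ map the base laws with success probability $p$ to $\mathbb R^k$, continuously in total variation. Then two such laws have the same value of $\Sigma$ and satisfy $\dK(T,\tilde T)\ge cpL/k^2$.
\end{proposition}

\begin{proof}
Take $N$ from~\eqref{eq:N} and put $\ell=\lfloor N/(3k+3)\rfloor$. If $k/L$ is small enough, then $\ell\asymp L/k$. For $v$ on the unit $\ell^1$ sphere of $\mathbb R^{k+1}$, let
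\[
 \chi^v(w)=\frac p4\sum_{j=0}^kv_j\,w^{3j\ell+1}(1-w^\ell)^2.
\]
This sequence has order $2$, with $\|\chi^v\|_1=p$ and $\|\chi^v\|_*\le1/4$. The construction of Lemma~\ref{lem:real}, with $M=N$, yields a pair of the form $(\pi^v,\pi^{-v})$, where $\pi^v$ is continuous in $v$. By the Borsuk--Ulam theorem, $\Sigma(\pi^v)=\Sigma(\pi^{-v})$ for some $v$.

Choose $j$ with $|v_j|\ge1/(k+1)$. At $t=3j\ell+\ell$,
\[
 |\Phi_t|=\frac{p|v_j|}4\bigl(\ell-s(\ell-1)\bigr)\ge\frac{qp\ell}{4(k+1)}\asymp\frac{pL}{k^2}.
\]
The error $O(p^2L^2)$ in~\eqref{eq:lin2} is at most $C(k/L)^2\,pL/k^2$, because $pL^3\le C$. It is absorbed when $k/L$ is small enough.
\end{proof}

\section{The Threshold and the Critical Window}\label{sec:threshold}

Throughout this section $k\ge2$ and $p\le s/2$. Since $\rho>p$, we have $k_*>1$. The equation $\ln(1/p)=k_*\ln(1/\rho)+\frac12\ln k_*$ then gives $k_*\asymp L$. Put
\[
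 \Lambda=\ln\frac{\rho^k}{p\sqrt k}=\Delta\ln\frac1\rho+\frac12\ln\frac{k_*}k.
\]
For $k\ge k_*$ we have $\Lambda\le0$. For $k\le k_*$ we have $\Lambda\asymp\Delta$, and we define $m\in[0,k]$ by
\begin{equation}\label{eq:m}
 m\ln(ek/m)=\min(\Delta,k).
\end{equation}
The left side increases from $0$ to $k$ on $[0,k]$, so $m$ is well defined, and $m=k$ when $k\le k_*/2$.

If $0<\Delta\le k$, put $y=ek/m\ge e$. Then $ek/\Delta=y/\ln y\in[\sqrt y,y]$, so $m\asymp\Delta/\ln(ek/\Delta)$. The middle case of Theorem~\ref{thm:B} therefore reads
\begin{equation}\label{eq:window}
 \cD_k(p)\asymp p\sqrt{(1+m)/k}.
\end{equation}

\subsection{The Blaschke Factor}

Let $\varphi(z)=(s-z)/(1-sz)$. This function vanishes at $s$ and has modulus $1$ on the unit circle. A direct computation gives
\[
 |\varphi(-se^{i\theta})|=\rho\,\bigl(1+(1-\rho^2)\tan^2(\theta/2)\bigr)^{-1/2}.
\]
Thus $\rho$ is the maximum of $|\varphi|$ on the circle $|z|=s$. For some $c_0=c_0(q)>0$,
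\begin{equation}\label{eq:gauss}
 |\varphi(-se^{i\theta})|\le\rho e^{-c_0\theta^2}\quad(|\theta|\le\pi),
 \qquad
 |\varphi(-se^{i\theta})|\ge\rho e^{-\theta^2/2}\quad(|\theta|\le1).
\end{equation}

We need the following result of Szehr and Zarouf~\cite[Lemma~1]{SZ}: \emph{for each $s\in(0,1)$, all Taylor coefficients of $(1-z^2)\varphi(z)^k$ have modulus at most $C(s)k^{-1/2}$.}

\begin{lemma}[Division]\label{lem:division}
If the difference sequence has order $k$, then $g-\tilde g=\varphi^k\xi$, where $\xi$ is analytic in the unit disc and $|\xi(z)|\le Ck^{-1/2}$ for $|z|\le\sqrt s$.
\end{lemma}

\begin{proof}
The function $g-\tilde g$ vanishes to order $k$ at $s$. So $\xi=(g-\tilde g)/\varphi^k$ is analytic in the disc and continuous on its closure. On the unit circle,
\[
 (1-z^2)\,\xi=-z^2\,(g-\tilde g)\,\overline{(1-z^2)\varphi^k}.
\]
Since $\|g-\tilde g\|_1\le2$, all Fourier coefficients of the right side are $O(k^{-1/2})$. The same then holds for the Taylor coefficients of $(1-z^2)\xi$. Summing this series for $|z|\le\sqrt s$ proves the bound.
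\end{proof}

\subsection{The Upper Bounds}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:B}]
For $k\le k_*$, Theorem~\ref{thm:A} and $k_*\asymp L$ give
\begin{equation}\label{eq:easy}
 \cD_k(p)\le CpL/k,
\end{equation}
which settles the first case. For the other two, take a difference sequence of order $k$. By~\eqref{eq:lin1} and Cauchy's formula,
\begin{equation}\label{eq:cauchy}
 \dK(T,\tilde T)\le\frac2\pi\int_{-\pi}^{\pi}|\Phi(-e^{i\theta})|\,d\theta.
\end{equation}

\emph{Step 1: past the threshold.}
Set $u(\theta)=\rho^k\xi(-se^{i\theta})/p$. By Lemma~\ref{lem:division}, $u$ is analytic and bounded by $Ce^\Lambda$ on the strip $|\operatorname{Im}\theta|\le r/2$. On $|w|=1$ we have $|\varphi(sw)|\le C|1-w|$, so $|\Phi(w)|\le C|\varphi(sw)|^{k-2}|\xi(sw)|$. By~\eqref{eq:gauss},
\begin{equation}\label{eq:Phiu}
 |\Phi(-e^{i\theta})|\le Cp\,|u(\theta)|\,e^{-c_0k\theta^2}\qquad(|\theta|\le\pi).
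\end{equation}
Integrating gives $\cD_k(p)\le Cpe^\Lambda/\sqrt k=C\rho^k/k$.

\emph{Step 2: a bound on $u$ in the window.}
Let $k_*/2\le k\le k_*$ and put $\delta=\sqrt{(1+m)/k}$. Suppose that $\delta\le1$. By~\eqref{eq:m} and monotonicity,
\[
 \Lambda\le C\Delta\le C(1+m)\ln\frac{ek}{1+m}\le Ck\delta^2\ln(e/\delta).
\]
On the segment $[-\delta,\delta]$, the bound $|\psi(-e^{i\theta})|\le2p$ and~\eqref{eq:gauss} give $|u|\le2e^{k\delta^2/2}$.

Let $G$ be the Green function of $\mathbb C\setminus[-\delta,\delta]$ with pole at infinity. Its level curves are the ellipses with semi-axes $\delta\cosh G$ and $\delta\sinh G$. On the lines $|\operatorname{Im}\theta|=r/2$ we therefore have $G\ge\operatorname{arsinh}(r/(2\delta))\ge c\ln(e/\delta)$. For real $|\theta|\ge\delta$ we have $G(\theta)\le\ln(2|\theta|/\delta)$.

The function $\ln|u|-C_1k\delta^2G$ is subharmonic and bounded above on the strip minus the segment. If $C_1=C_1(q)$ is large, its boundary values are at most $C+k\delta^2/2$. The maximum principle gives
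\[
 \ln|u(\theta)|\le C+k\delta^2\bigl(\tfrac12+C_1\ln(2|\theta|/\delta)\bigr)\qquad(\theta\in\mathbb R,\ |\theta|\ge\delta).
\]
Hence there is $K=K(q)\ge1$ such that $|u(\theta)|\le Ce^{c_0k\theta^2/2}$ for real $|\theta|\ge K\delta$.

\emph{Step 3: integration.}
If $\delta\ge1/K$, then~\eqref{eq:easy} already gives $\cD_k(p)\le Cp\le Cp\delta$. Otherwise Step~2 applies. By~\eqref{eq:Phiu}, the range $|\theta|\ge K\delta$ contributes at most $Cp/\sqrt k\le Cp\delta$ to~\eqref{eq:cauchy}. For $|\theta|\le K\delta\le1$, the point $w=-e^{i\theta}$ is bounded away from $1$, so $|\Phi(w)|\le C|\psi(w)|\le Cp$. This range also contributes at most $Cp\delta$. The upper bound in~\eqref{eq:window} follows.
\end{proof}

\subsection{The Construction}

The coefficients of $\varphi(sw)^n$ form an oscillating packet of width $\sqrt n$. We multiply them by a polynomial of degree $2(d-1)$ that narrows the packet by a factor $\sqrt d$. This raises the largest coefficient relative to $\|\cdot\|_1$, at a controlled cost in $\|\cdot\|_*$.

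\begin{lemma}[Narrow packets]\label{lem:packet}
There is $C_2=C_2(q)\ge1$ with the following property. For every $k\ge2$ and every odd $d\in[1,k]$, some real sequence $\sigma$ on $\{0,1,\dots\}$ of order $k$ satisfies
\[
 \|\sigma\|_\infty\ge\frac c{\sqrt k},\qquad
 \|\sigma\|_1\le\frac C{\sqrt d},\qquad
 \|\sigma\|_*\le C\sqrt k\,\rho^{-k}\Bigl(\frac{C_2k}d\Bigr)^{d-1}.
\]
\end{lemma}

\begin{proof}
Put $n=k+2(d-1)\in[k,3k]$, and let
\[
 \omega(w)=\frac{\varphi(-sw)}\rho=\frac{(1+s^2)(1+w)}{2(1+s^2w)},\qquad\omega(w)^n=\sum_{x\ge0}a_xw^x.
\]

\emph{Step 1: the packet.}
With $\tau=(1-s^2)/(2+2s^2)>0$, we have
\[
 \ln\omega(e^z)=\tau z+\tau^2z^2/2+O(|z|^3)\qquad(z\to0).
\]
Also $|\omega(e^{i\theta})|<1$ for $0<|\theta|\le\pi$. Using the expansion for small $\theta$ and compactness elsewhere, we find $\lambda_0\in(0,r)$ such that
\[
 |\omega(e^{\lambda+i\theta})|\le\exp(\tau\lambda+C\lambda^2-c\theta^2)\qquad(|\lambda|\le\lambda_0,\ |\theta|\le\pi).
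\]
Cauchy's formula on $|w|=e^\lambda$ gives
\begin{equation}\label{eq:ax}
 |a_x|\le Cn^{-1/2}\exp\bigl(Cn\lambda^2-\lambda(x-\tau n)\bigr)\qquad(|\lambda|\le\lambda_0).
\end{equation}

Take $\lambda=\pm\lambda_0/\sqrt n$. For a large constant $C'$, the sum of $|a_x|$ over $|x-\tau n|>C'\sqrt n$ is then at most $1/2$. Since $\sum a_x=1$, some $x_0$ with $|x_0-\tau n|\le C'\sqrt n$ has $a_{x_0}\ge cn^{-1/2}$. Because $|\lambda|\sqrt n\le1+n\lambda^2$, the bound~\eqref{eq:ax} remains true with $x_0$ in place of $\tau n$ and larger constants. Optimizing over $\lambda$ yields
\begin{equation}\label{eq:ay}
 |a_{x_0+y}|\le Cn^{-1/2}\exp\bigl(-c_1\min(y^2/n,|y|)\bigr).
\end{equation}

\emph{Step 2: the multiplier.}
Let $K=\max(1,4/c_1)$ and $R=K\sqrt{dn}$. Define
\[
 Q(y)=\Bigl(\frac{\mathsf T_d(y/R)}{d\,y/R}\Bigr)^2,\qquad\sigma_x=(-1)^xa_x\,Q(x-x_0).
\]
As $d$ is odd, $Q$ is a polynomial of degree $2(d-1)$ with $Q(0)=1$. The sequence $(-1)^xa_x$ has generating function $(\varphi(sw)/\rho)^n$, so it has order $n$. Hence $\sigma$ has order $n-2(d-1)=k$, and $|\sigma_{x_0}|\ge c/\sqrt k$.

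For odd $d$ we have $|\mathsf T_d(z)|\le\min(1,d|z|)$ on $[-1,1]$, and $|\mathsf T_d(z)|\le2^{d-1}|z|^d$ for real $|z|\ge1$. Thus
\begin{equation}\label{eq:Q}
 Q(y)\le\min\Bigl(1,\frac{R^2}{d^2y^2}\Bigr)\quad(|y|\le R),
 \qquad
 Q(y)\le\Bigl(\frac{2|y|}R\Bigr)^{2(d-1)}\quad(|y|\ge R).
\end{equation}

\emph{Step 3: the $\ell^1$ norm.}
Since $R/d\ge1$, the sum of $Q(y)$ over integers $|y|\le R$ is at most $CR/d\le C\sqrt{n/d}$. For $|y|>R$, the inequality $\ln(2z)\le z$ gives
\[
 Q(y)\le e^{2d|y|/R}\le\exp\bigl(\tfrac12c_1|y|\sqrt{d/n}\bigr),
\]
while $\min(y^2/n,|y|)\ge|y|\sqrt{d/n}$. By~\eqref{eq:ay}, each range contributes at most $Cn^{-1/2}\sqrt{n/d}$. So $\|\sigma\|_1\le C/\sqrt d$.

\emph{Step 4: the weighted norm.}
Let $f_x$ be the Taylor coefficients of $\varphi^n$, so that $|a_x|s^{-x}=\rho^{-n}|f_x|$. Since $0\le x_0\le Cn$, the bounds~\eqref{eq:Q} give
\[
 \|\sigma\|_*\le\rho^{-n}\Bigl(\frac{Cn}d\Bigr)^{d-1}\sum_{x\ge0}|f_x|\max(1,x/n)^{2(d-1)}.
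\]
Cauchy's estimate on $|z|=s^{-1/2}$ gives $|f_x|\le C^ns^{x/2}$. If $K_1=K_1(q)$ is large, each term with $x>K_1n$ is therefore at most $(Cx^2/n^2)^ns^{x/2}\le s^{x/4}$. Parseval's identity gives $\sum f_x^2=1$, so the remaining terms sum to at most $K_1^{2(d-1)}\sqrt{K_1n+1}$. Finally, $\rho^{-n}=\rho^{-k}(\rho^{-2})^{d-1}$ and $n\le3k$. This proves the third bound.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:B}]
Take $\sigma$ from Lemma~\ref{lem:packet}, and set
\[
 \chi(w)=\varepsilon\,w\,\sigma(w),\qquad
 \varepsilon=cp\min\bigl\{\sqrt d,\ e^\Lambda(C_2k/d)^{-(d-1)}\bigr\}.
\]
Recall that $pe^\Lambda=\rho^k/\sqrt k$. For small $c$ we have $\|\chi\|_1<2p$ and $\|\chi\|_*\le1/2$. Lemma~\ref{lem:real} and~\eqref{eq:lin1} now give, for every odd $d\in[1,k]$,
\begin{equation}\label{eq:lower}
 \cD_k(p)\ge\frac{cp}{\sqrt k}\min\bigl\{\sqrt d,\ e^\Lambda(C_2k/d)^{-(d-1)}\bigr\}.
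\end{equation}

If $k\ge k_*$, then $\Lambda\le0$, and $d=1$ gives $\cD_k(p)\ge c\rho^k/k$.

If $k\le k_*$, let $d$ be the largest odd integer not exceeding $\max(1,\eta m)$, where $\eta=\eta(q)\in(0,1)$ is small. We claim that the minimum in~\eqref{eq:lower} equals $\sqrt d$. This is clear for $d=1$. For $d>1$, put $C_3=eC_2$ and use~\eqref{eq:m}:
\[
 \ln\Bigl(\sqrt d\,\Bigl(\frac{C_2k}d\Bigr)^{d-1}\Bigr)
 \le d\ln\frac{C_3k}d
 \le\eta m\ln\frac{C_3k}{\eta m}
 \le\eta\Bigl(1+\ln\frac{C_3}\eta\Bigr)\Delta.
\]
For small $\eta$ this is at most $\Delta\ln(1/\rho)\le\Lambda$, which proves the claim. Since $d\ge\max(1,\eta m)/3$, we obtain the lower bound in~\eqref{eq:window}.

If $k\le k_*/2$, then $m=k$, and the bound just proved reads $\cD_k(p)\ge cp$. Together with Theorem~\ref{thm:A} it gives $pL/k\le C(\cD_k(p)+p)\le C\cD_k(p)$.
\end{proof}

\section{Continuous-Time Theory}\label{sec:ct}

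\subsection{Setup and the Difference Identity}

Take the reset rate to be $1$, put $L=\ln(1/p)$, and assume $p\le1/8$. Constants in this section are absolute, and hats denote Laplace transforms. If $f_0$ is the base density, then $p=\hat f_0(1)$ and~\cite[Theorem~5.1]{WL}
\[
 \hat f_T(\lambda)=\frac{(1+\lambda)\hat f_0(1+\lambda)}{D(\lambda)},\qquad D(\lambda)=\lambda+\hat f_0(1+\lambda).
\]

For two base densities with the same $p$, let $\psi(x)=e^{-x}(f_0(x)-\tilde f_0(x))$. Define norms and order as before, with integrals in place of sums and $e^x$ in place of $s^{-x}$. Then~\eqref{eq:norms} holds. The difference of the two completion-time transforms is $\lambda(1+\lambda)\hat\psi/(D\tilde D)$. So the first $k$ moments agree exactly when $\psi$ has order $k$. Assume this, with $k\ge2$, and put
\[
 J(t)=\int_0^\infty\psi(x)(x-t)_+\,dx=\int_0^t\psi(x)(t-x)\,dx,\qquad\Phi=J+J'.
\]
Since $\int\psi=0$ and $\|\psi\|_1\le2p$, we have $|J'|\le p$.

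Let $v$ be the density of $T$ plus an independent $\Exp(1)$ variable. Then $1-\hat v=\lambda/D$, and $H(t)=P(T\le t)-P(\tilde T\le t)$ satisfies
\[
 H=\Phi-\Phi*v-\Phi*\tilde v+\Phi*v*\tilde v.
\]
The identity $\hat v=\hat f_0(1+\lambda)\,(1-\hat v)/\lambda$ shows that $v\le p$. As in Corollary~\ref{cor:linear}, $\|\Phi\|_1\le\int|\psi(x)|(x+x^2)\,dx\le CpL^2$. Hence
\begin{equation}\label{eq:ct1}
 \dK(T,\tilde T)=\|J\|_\infty+O(p).
\end{equation}
Comparing transforms also shows that $\Phi*v=J*f_T$, and likewise for $\tilde v$. Therefore
\begin{equation}\label{eq:ct2}
 |H(t)-J'(t)|\le4\max_{[0,t]}|J|.
\end{equation}

Lemma~\ref{lem:real} holds for functions $\chi$ on $(0,\infty)$. In its proof, take $\psi=\chi-e^{-M}\chi(\cdot-M)$ and $h(x)=e^x\psi(x)$, and let $\nu$ be exponential. Such a $\nu$ exists because $(p-p')/(1-a)\in(0,1/4]$.

\subsection{Proof of Theorem~\ref{thm:C}}

\begin{proof}
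\emph{Step 1: the sharp constant.}
The proof of the upper bound in Theorem~\ref{thm:A} bounds $R(x)$ for all real $x\ge0$. With $r=1$ it gives $\|J\|_\infty\le\gamma_kpL+O(p)$.

For the lower bound, put $N=L-\ln8$; we may assume $N>1$. By duality there are $t$ and a signed measure $\sigma$ on $[0,N]$ of order $k$, with total variation at most $1$ and $\int(x-t)_+\,d\sigma=N\gamma_k/2$. Let $\chi$ be $2p(1-1/N)\sigma$ convolved with the uniform density on $[0,\ln2]$. Then $\chi$ has order $k$, with $\|\chi\|_1<2p$ and $\|\chi\|_*\le1/2$. The convolution changes the integral of $(x-t)_+$ by at most $2p\ln2$. Realizing $\chi$ and using~\eqref{eq:ct1} proves the first assertion.

\emph{Step 2: the lower bound $p$.}
Fix $0<x_2<\dots<x_k\le1/2$, and let $x_0=0$ and $x_1=\eta<x_2$. The divided-difference measure
\[
 \sum_{i=0}^k\delta_{x_i}\prod_{j\ne i}(x_i-x_j)^{-1}
\]
has order $k$. As $\eta\to0$, its masses at $0$ and $\eta$ have size of order $1/\eta$ and ratio tending to $-1$. The other masses stay bounded. Normalize the measure to have total variation $2p(1-\eta)$ and positive mass at $0$. That mass then tends to $p$.

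Convolve with the uniform density on $[0,\eta]$ to obtain $\chi$. For small $\eta$ its support lies in $[0,\ln2]$, so $\|\chi\|_*\le4p\le1/2$. A pair realizing $\chi$ has $J'(\eta)\to p$, and $|J|\le p\eta$ on $[0,\eta]$. By~\eqref{eq:ct2}, $H(\eta)\to p$.

\emph{Step 3: the upper bound for large $k$.}
The Laplace transform of $f_0-\tilde f_0$ is bounded by $2$ in the right half-plane and vanishes to order $k$ at $1$. By the Schwarz lemma its modulus is at most $2|(\lambda-1)/(\lambda+1)|^k$. Thus $|\hat\psi(iy)|\le2(1+4/y^2)^{-k/2}$. Since $\hat J(iy)=-\hat\psi(iy)/y^2$, Fourier inversion and the substitution $u=1/y$ give
\[
 \|J\|_\infty\le\frac1\pi\int_{\mathbb R}(1+4u^2)^{-k/2}\,du\le Ck^{-1/2}.
\]
By~\eqref{eq:ct2} and $|J'|\le p$, we conclude that $\dK(T,\tilde T)\le p+Ck^{-1/2}$.
\end{proof}

\subsection{Discrete--Continuous Correspondence}

In both models the transform of $T$ is analytic at its normalization point, so the full moment sequence determines the law of $T$. Only in discrete time does it do so uniformly over tasks.

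\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
&\textbf{Discrete time}&\textbf{Continuous time}\\
\midrule
Diameter for fixed $k\ge2$, $p\to0$&$\sim\gamma_k(q/r)\,p\ln(1/p)$&$\sim\gamma_k\,p\ln(1/p)$\\
Moments needed for error $O(p)$&order $\ln(1/p)$&order $\ln(1/p)$\\
Moments needed for error $o(p)$&$(1-o(1))\,k_*$&no finite number\\
Diameter for fixed $p$, $k\to\infty$&$\asymp\rho^k/k$&$\to p$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}\label{sec:related}

\paragraph{Restart and Exponential Approximation.}
The closest work is that of Wang and Lu~\cite{WL}, whose staircase and two-sided bound pose the question studied here. Their lower bound concerns one approximating law, the exponential with the correct mean, and holds for each task with small $p$. Ours concern every approximation built from $k$ moments, in the worst case over tasks. Long~\cite{Long} proves an exponential limit and convergence of moments for the same regenerative model. Brown~\cite{Brown} gives Kolmogorov bounds for geometric sums, including sums with an independent extra term. Estimate~\eqref{eq:exp} is of that type and serves here only as a benchmark. Blanchet and Glynn~\cite{BG} derive higher-order expansions for geometric sums. The obstruction in our setting comes from the successful attempt, whose law is almost unconstrained on an interval of length $L$.

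\paragraph{What Moments Determine.}
Bounding a distribution function by its moments is the classical problem of Chebyshev, Markov and Stieltjes; see~\cite{LB} for a statistical account. Kong and Valiant~\cite{KV} show that $k$ moments determine a law on a bounded interval to Wasserstein distance of order $1/k$. The duality between moment matching and best approximation is standard in minimax estimation~\cite{LNS}, and Cai and Low~\cite{CL} used it to obtain a minimax risk involving Bernstein's constant. We borrow this duality in \S\ref{sec:constant}. Those bounds do not directly give ours: $T$ lives on the scale $1/p$, and Lemma~\ref{lem:identity} is what transfers the problem to the scale $\ln(1/p)$.

\paragraph{Polynomials on a Lattice and Blaschke Products.}
Step~1 of Lemma~\ref{lem:lattice} is an elementary version of the interior bounds of Rakhmanov~\cite{Rakhmanov}, and Step~2 uses Bernstein's dyadic argument for inverse theorems. Both the factor $1-z^2$ in Lemma~\ref{lem:division} and its use by duality come from Szehr and Zarouf's work on Sch\"affer's conjecture~\cite{SZ}. Bounded analytic functions are used for related $\ell^1$ extremal problems in~\cite{PSW}. Multiplying an alternating sequence by a polynomial is a familiar way to build dual polynomials in complexity theory~\cite{Spalek}. The Borsuk--Ulam argument in Proposition~\ref{prop:any} is the standard one for nonlinear widths~\cite{DHM}.

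\section{Further Directions}\label{sec:further}

\paragraph{Constants on the Critical Scale.}
Theorem~\ref{thm:A} gives the leading constant when $k=o(L)$. For $k\sim xk_*$ with $0<x<1$, Theorem~\ref{thm:B} gives only the order. Does $\cD_k(p)/p$ converge, and to what function of $x$ and $q$?

\paragraph{Vanishing Catastrophe Rate.}
The constants in Theorems~\ref{thm:A} and~\ref{thm:B} depend on $q$. Since $\ln(1/\rho)\sim q^2/2$, the threshold moves to infinity as $q\to0$, in agreement with Theorem~\ref{thm:C}. A bound uniform in $q$ would describe the passage between the two models.

\paragraph{Better Statistics.}
For $k\le cL$, moments achieve error of order $pL/k$, while Proposition~\ref{prop:any} excludes only errors of order smaller than $pL/k^2$. It remains to find the optimal order when the statistics are $k$ freely chosen expectations of $T_0$, or $k$ values of $g$.

\end{document}
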